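# A Short Proof of the ERM Learning Rates for Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary, self-contained proof of Xiang's learning rates for empirical risk minimization with the pinball loss, under the original noise and covering number conditions. The main step reflects a set of vectors about the points of one net: each vector is written as the midpoint of a nearby net point and a point of a doubled copy of the set. The resulting recursion replaces both chaining and localization. No concentration theorem or contraction principle is used.

## 1. Introduction

Let $X$ be a compact metric space, $\rho$ a probability distribution on $Z=X\times[-1,1]$ with marginal $\rho_X$, and $\tau\in(0,1)$. The function to be learned, $f_{\tau,\rho}$, assigns to $x$ a *$\tau$-quantile* of $\rho(\cdot\mid x)$, meaning a number $t\in[-1,1]$ with

$$\rho((-\infty,t]\mid x)\ge\tau,\qquad \rho([t,\infty)\mid x)\ge 1-\tau. \tag{1}$$

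The *pinball loss* is the 1-Lipschitz function $L_\tau(u)=\max\{\tau u,(\tau-1)u\}$. Fix a nonempty compact subset $\mathcal H$ of the unit ball of $C(X)$. From independent observations $z_i=(x_i,y_i)$, $1\le i\le m$, with law $\rho$, empirical risk minimization (ERM) selects any

$$f_{\mathbf z}\in\arg\min_{f\in\mathcal H}\frac1m\sum_{i=1}^m L_\tau(y_i-f(x_i)). \tag{2}$$

Xiang [1] proved learning rates for (2) from three quoted results: the calibration and variance bounds of Steinwart and Christmann (see [2]), Bernstein's inequality, and a uniform concentration inequality. The last carries most of the difficulty. Inequalities of its type are usually derived from Talagrand's inequality, localization, symmetrization, contraction, and Dudley's chaining [3, 4].

A lighter approach uses *offset* Rademacher processes, which subtract a quadratic term from a random sign sum [5, 6]. It has been developed for the square loss [6], for classification [7], and, with exponential moments, for curved losses [8]. For polynomial entropy, [6, 8] still need chaining. They also need either contraction or an additional lower isometry hypothesis.

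We keep the offset idea and remove these other steps. The only outside tools are the inequalities of Jensen, Hölder, and Markov, together with $\cosh u\le e^{u^2/2}$.

## 2. Noise Condition and Main Results

The hypotheses are those of [1].

**Definition 1.** Let $0<p\le\infty$ and $1\le q<\infty$. We say that $\rho$ has a *$\tau$-quantile of $p$-average type $q$* when the following holds. For almost every $x$ there are a $\tau$-quantile $t$ and numbers $\alpha(x)\in(0,2]$, $b(x)>0$ with

$$\min\{\rho((t-s,t)\mid x),\ \rho((t,t+s)\mid x)\}\ge b(x)s^{q-1},\qquad 0<s\le\alpha(x), \tag{3}$$

and $\gamma=b\alpha^{q-1}$ satisfies $\gamma^{-1}\in L^p_{\rho_X}$.

**Definition 2.** For $T\subset\mathbb R^k$, let $\mathcal N(T,\varepsilon)$ be the least number of closed Euclidean balls of radius $\varepsilon$ that cover $T$. With $\mathcal H|_{\mathbf x}=\{(f(x_i))_{i=1}^k:f\in\mathcal H\}$, put

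$$\mathcal N_2(\mathcal H,\varepsilon)=\sup_{k\ge1}\ \sup_{\mathbf x\in X^k}\mathcal N(\mathcal H|_{\mathbf x},\varepsilon\sqrt k).$$

**Assumption.** There are $a>0$ and $0<\iota<2$ such that

$$\log\mathcal N_2(\mathcal H,\varepsilon)\le a\varepsilon^{-\iota}\qquad\text{for all }\varepsilon>0. \tag{4}$$

We write $\|\cdot\|_s$ for the (quasi-)norm of $L^s_{\rho_X}$ and set

$$r=\frac{pq}{p+1},\qquad \theta=\frac{\min\{2,r\}}q\in(0,1],\qquad \vartheta=\frac{2}{q\,(4-(2-\iota)\theta)}, \tag{5}$$

with $r=q$ when $p=\infty$.

**Theorem 3.** *Suppose that $\rho$ has a $\tau$-quantile of $p$-average type $q$, that $f_{\tau,\rho}$ is uniquely defined, and that (4) holds. If $f_{\tau,\rho}\in\mathcal H$, then for all $m\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,*

$$\|f_{\mathbf z}-f_{\tau,\rho}\|_r\le \widetilde C\,m^{-\vartheta}\Big(\log\frac2\delta\Big)^{1/q},$$

*where $\widetilde C$ depends on neither $m$ nor $\delta$.*

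**Remark 4.** Substituting for $\theta$ gives

$$\vartheta=\frac{2(p+1)}{4q(p+1)-(2-\iota)\min\{2(p+1),pq\}}.$$

Since $(\log(2/\delta))^{1/q}\le2\log(2/\delta)$, Theorem 3 contains [1, Theorem 4]. In the same way, Theorem 10 below contains [1, Theorem 15], which allows $f_{\tau,\rho}\notin\mathcal H$.

**Example 5.** Take $q=2$ and $p=\infty$. If (4) holds with $\iota=n/s$, the usual exponent for smoothness $s>n/2$ in dimension $n$, the rate in $L^2_{\rho_X}$ is $m^{-s/(2s+n)}$.

## 3. Error Analysis

Throughout this section we assume the hypotheses of Theorem 3, except that $f_{\tau,\rho}$ need not belong to $\mathcal H$. For measurable $f:X\to[-1,1]$, let

$$\mathcal E(f)=\int_Z L_\tau(y-f(x))\,d\rho,\qquad R(f)=\frac{\mathcal E(f)-\mathcal E(f_{\tau,\rho})}2,\qquad \Delta_f=\frac{|f-f_{\tau,\rho}|}2\le1.$$

Put $c=q\|\gamma^{-1}\|_p$. By (3) we have $\gamma\le1$, so $c\ge1$.

The following bounds are due to Steinwart and Christmann [2, Theorems 2.7 and 2.8]. We give a shortened form of their proof.

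**Proposition 6.** *For every such $f$,*

$$\|\Delta_f\|_r^q\le cR(f),\qquad \|\Delta_f\|_2^2\le (cR(f))^\theta. \tag{6}$$

*Proof.* Fix $x$, and let $t=f_{\tau,\rho}(x)$ and $d=2\Delta_f(x)$. Suppose first that $f(x)=t+d$. Then

$$L_\tau(y-t-d)-L_\tau(y-t)=\int_0^d(\mathbf 1_{\{y<t+s\}}-\tau)\,ds. \tag{7}$$

By (1), the conditional mean of the integrand is at least $\rho((t,t+s)\mid x)$. Since $\alpha s/2\le\min\{s,\alpha\}$, condition (3) bounds this below by $b(\alpha s/2)^{q-1}=\gamma(s/2)^{q-1}$. So (7) has conditional mean at least $(2/q)\gamma\Delta_f^q$. If $f(x)=t-d$, the same argument applies with integrand $\mathbf 1_{\{y>t-s\}}-(1-\tau)$.

Integrating over $x$ gives $\|\gamma\Delta_f^q\|_1\le qR(f)$. As $q/r=1/p+1$, Hölder's inequality yields

$$\|\Delta_f\|_r^q=\|\Delta_f^q\|_{r/q}\le\|\gamma^{-1}\|_p\,\|\gamma\Delta_f^q\|_1\le cR(f).$$

Finally, $\|\Delta_f\|_2^2\le\|\Delta_f\|_r^{\min\{2,r\}}$. This follows from Jensen's inequality if $r\ge2$, and from $\Delta_f\le1$ if $r<2$. □

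### 3.1. Error Decomposition

Let $f_{\mathcal H}$ minimize $\mathcal E$ over the compact set $\mathcal H$. For $f\in\mathcal H$ define

$$\xi_f(z)=\frac{L_\tau(y-f(x))-L_\tau(y-f_{\mathcal H}(x))}2\in[-1,1],\qquad S_{\mathbf z}(f)=\mathbb E\xi_f-\frac1m\sum_{i=1}^m\xi_f(z_i).$$

Because losses are measured relative to $f_{\mathcal H}$, there is only one sample error term.

**Lemma 7.** *We have $R(f_{\mathbf z})\le R(f_{\mathcal H})+S_{\mathbf z}(f_{\mathbf z})$. Moreover, $\mathbb E\xi_f^2\le4(cR(f))^\theta$ for all $f\in\mathcal H$.*

*Proof.* The first claim holds because $\mathbb E\xi_f=R(f)-R(f_{\mathcal H})$ and, by (2), $\sum_i\xi_{f_{\mathbf z}}(z_i)\le0$. The second follows from $\xi_f^2\le2\Delta_f^2+2\Delta_{f_{\mathcal H}}^2$, from (6), and from $R(f_{\mathcal H})\le R(f)$. □

### 3.2. Reflection Inequality and Sample Error

Let $\sigma$ be uniform on $\{-1,1\}^m$, and let $|\cdot|$ be the Euclidean norm. For $t\in\mathbb R^m$ and nonempty $T\subset\mathbb R^m$, put

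$$Q(t)=\langle\sigma,t\rangle-\tfrac12|t|^2,\qquad W(T)=\log\mathbb E_\sigma\sup_{t\in T}e^{Q(t)}.$$

Set $\beta=2/(2+\iota)$. Since $\iota<2$, we have $\iota\beta<1$, and so

$$K_\iota=\frac32\sum_{j\ge0}2^{(\iota\beta-1)j}<\infty.$$

**Lemma 8.** *Let $A>0$. If $\log\mathcal N(T,\varepsilon)\le A\varepsilon^{-\iota}$ for all $\varepsilon>0$, then $W(T)\le K_\iota A^\beta$.*

*Proof.* Let $\omega(A)$ be the supremum of $W(T)$ over all $T\subset\mathbb R^m$ that satisfy the hypothesis. Since $Q\le|\sigma|^2/2$, we have $\omega\le m/2$. For all $t,v\in\mathbb R^m$,

$$2Q(t)=Q(v)+Q(2t-v)+|t-v|^2,\qquad \mathbb E_\sigma e^{Q(v)}=\prod_{i}e^{-v_i^2/2}\cosh v_i\le1. \tag{8}$$

The first identity is the parallelogram law for $v$ and its reflection $2t-v$ through $t$.

Given such a set $T$, choose $\varepsilon^2=A^\beta$. Then $T$ has an $\varepsilon$-cover whose set of centers $V$ satisfies $\log\#V\le A\varepsilon^{-\iota}=A^\beta$. By (8) and the Cauchy–Schwarz inequality,

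$$e^{W(T)}\le e^{\varepsilon^2/2}\sum_{v\in V}\mathbb E_\sigma\Big[e^{Q(v)/2}\sup_{t\in T}e^{Q(2t-v)/2}\Big]\le e^{\varepsilon^2/2}\sum_{v\in V}e^{W(2T-v)/2}.$$

Each set $2T-v$ satisfies the hypothesis with $2^\iota A$ in place of $A$. Hence

$$\omega(A)\le\tfrac32A^\beta+\tfrac12\,\omega(2^\iota A). \tag{9}$$

Applying (9) $k$ times gives $\omega(A)\le K_\iota A^\beta+2^{-k}m/2$. Let $k\to\infty$. □

We transfer this bound to the sample by symmetrization. All functions of $f$ below are continuous on the separable space $\mathcal H$, so their suprema are measurable. Write $K=K_\iota a^\beta$.

**Proposition 9.** *Fix $0<\lambda\le1$ and $0<\delta<1$. With probability at least $1-\delta$, every $f\in\mathcal H$ satisfies*

$$S_{\mathbf z}(f)\le2\lambda\,\mathbb E\xi_f^2+\frac4{\lambda m}\Big(K(\lambda^2m)^{\iota/(2+\iota)}+\log\frac1\delta\Big). \tag{10}$$

*Proof.* On $[-1,1]$, the function $\phi(s)=(s-s^2)/4$ is 1-Lipschitz and satisfies $\phi(s)^2\le s^2/4$. Thus $u=\phi(s')-\phi(s)$ obeys $u^2/2\le(s^2+s'^2)/4$, and therefore

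$$\tfrac14(s'-s-2s'^2)\le u-\tfrac12u^2\qquad\text{for } s,s'\in[-1,1]. \tag{11}$$

Let $\mathbf z'$ be an independent copy of $\mathbf z$, and put

$$u_i(f)=\phi(\lambda\xi_f(z_i'))-\phi(\lambda\xi_f(z_i)),\qquad G(f)=\frac{\lambda m}4\big(S_{\mathbf z}(f)-2\lambda\mathbb E\xi_f^2\big).$$

Summing (11) and averaging over $\mathbf z'$ gives $G(f)\le\mathbb E_{\mathbf z'}\sum_i(u_i(f)-u_i(f)^2/2)$. With $T=\{(u_i(f))_{i=1}^m:f\in\mathcal H\}$, Jensen's inequality yields

$$\mathbb E_{\mathbf z}\sup_f e^{G(f)}\le\mathbb E_{\mathbf z,\mathbf z'}\sup_f\exp\sum_{i}\Big(u_i(f)-\tfrac12u_i(f)^2\Big)=\mathbb E_{\mathbf z,\mathbf z'}\,e^{W(T)}. \tag{12}$$

The equality holds because exchanging $z_i$ and $z_i'$ preserves the joint law and reverses the sign of $u_i(f)$ for all $f$ at once.

Now fix both samples. The vector $(u_i(f))_i$ is a function of the $2m$ values $f(x_i),f(x_i')$, defined on the whole cube $[-1,1]^{2m}$. Its $i$th coordinate is $\lambda/2$-Lipschitz in each of $f(x_i)$ and $f(x_i')$, so the map is $\lambda/\sqrt2$-Lipschitz for the Euclidean norms. Take a cover of radius $\varepsilon\sqrt{2m}$ of the restriction of $\mathcal H$ to these $2m$ points, and project its centers onto the cube. Their images give a cover of $T$ of radius $\varepsilon\lambda\sqrt m$.

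By (4), Lemma 8 therefore applies with $A=a(\lambda^2m)^{\iota/2}$. So (12) is at most $\exp\big(K(\lambda^2m)^{\iota/(2+\iota)}\big)$, and Markov's inequality gives (10). □

### 3.3. Bounding the Total Error

It remains to choose $\lambda$.

**Theorem 10.** *Suppose that $\rho$ has a $\tau$-quantile of $p$-average type $q$, that $f_{\tau,\rho}$ is uniquely defined, and that (4) holds. Let $\mathcal D=\inf_{f\in\mathcal H}\mathcal E(f)-\mathcal E(f_{\tau,\rho})$. For all $m\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,*

$$\|f_{\mathbf z}-f_{\tau,\rho}\|_r\le\widetilde C\,\mathcal D^{1/q}+\widetilde C\,m^{-\vartheta}\Big(\log\frac2\delta\Big)^{1/q},\qquad \widetilde C=2\big(256c^2(K+1)\big)^{1/q}.$$

*Proof.* Let $\eta=m^{-q\vartheta}\le1$ and $\lambda=\eta^{1-\theta}/(16c)\le1$. By (5), $m=\eta^{-2+\theta-\iota\theta/2}$, so

$$\frac4{\lambda m}=64c\,\eta^{1+\iota\theta/2},\qquad (\lambda^2m)^{\iota/(2+\iota)}\le\eta^{-\iota\theta/2}.$$

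For every $f\in\mathcal H$, Lemma 7 and $c\ge1$ give

$$2\lambda\,\mathbb E\xi_f^2\le\frac{\eta^{1-\theta}(cR(f))^\theta}{2c}\le\frac{\eta+R(f)}2.$$

On the event of Proposition 9, the decomposition in Lemma 7 thus becomes

$$R(f_{\mathbf z})\le R(f_{\mathcal H})+\frac{\eta+R(f_{\mathbf z})}2+64c\,\eta\Big(K+\log\frac1\delta\Big).$$

Rearranging, and using $2R(f_{\mathcal H})=\mathcal D$ and $1\le2\log(2/\delta)$, we obtain

$$R(f_{\mathbf z})\le\mathcal D+256c(K+1)\,\eta\log\frac2\delta.$$

By (6), $\|f_{\mathbf z}-f_{\tau,\rho}\|_r\le2(cR(f_{\mathbf z}))^{1/q}$. Subadditivity of $s\mapsto s^{1/q}$ finishes the proof. □

*Proof of Theorem 3.* Apply Theorem 10 with $\mathcal D=0$. □

## 4. Further Discussions

The main simplification is the proof of Lemma 8, which we have not seen elsewhere. The order of the bound is known. Offset processes are estimated in [6, Section 4] by splitting them into a coarse part and a local part and chaining the latter. With Gaussian variables in place of signs, $e^{W}$ is the Wills functional up to normalization, and Mourtada [9] determines the order of its logarithm and studies its behavior under convex combinations and dilations. Recursion (9) resembles the familiar net argument for operator norms, where the approximation error is absorbed into the quantity being estimated. When iterated it passes through many scales, as chaining does. However, it requires no links between nets, no allocation of failure probabilities, and no separate local estimate.

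Proposition 9 adapts known symmetrization ideas. Quadratic offsets are symmetrized in [6], and under exponential moments in [8]. Li, Han, and Jun [10, Lemma 21] use a two-point inequality and pair swaps to prove a uniform Bernstein inequality under logarithmic entropy. Here the transform $\phi$ places the loss and its square in a single process, which is why contraction is unnecessary. Linearizing a variance bound by a parameter depending on $m$, as in Section 3.3, is standard; see, for example, [11].

Finally, condition (3) as formulated in [1] cannot hold for $q=1$, because its left side tends to zero with $s$. For a unique quantile $t$, the definition of type 1 in [2] instead uses

$$\gamma(x)=\min\{\tau-\rho((-\infty,t)\mid x),\ \rho((-\infty,t]\mid x)-\tau\}\in(0,1].$$

Both integrands in the proof of Proposition 6 then have conditional mean at least $\gamma(x)$. Theorems 3 and 10 therefore hold under that definition as well.

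## References

[1] D.-H. Xiang, "ERM scheme for quantile regression," *Abstract and Applied Analysis*, vol. 2013, Article ID 148490, 2013.

[2] I. Steinwart and A. Christmann, "Estimating conditional quantiles with the help of the pinball loss," *Bernoulli*, vol. 17, no. 1, pp. 211–225, 2011.

[3] P. L. Bartlett, O. Bousquet, and S. Mendelson, "Local Rademacher complexities," *Annals of Statistics*, vol. 33, no. 4, pp. 1497–1537, 2005.

[4] Q. Wu, Y. Ying, and D.-X. Zhou, "Multi-kernel regularized classifiers," *Journal of Complexity*, vol. 23, no. 1, pp. 108–134, 2007.

[5] A. Rakhlin and K. Sridharan, "Online nonparametric regression," arXiv:1402.2594, 2014.

[6] T. Liang, A. Rakhlin, and K. Sridharan, "Learning with square loss: localization through offset Rademacher complexity," arXiv:1502.06134, 2015.

[7] N. Zhivotovskiy and S. Hanneke, "Localization of VC classes: beyond local Rademacher complexities," arXiv:1606.00922, 2016.

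[8] S. Vijaykumar, "Localization, convexity, and star aggregation," *Advances in Neural Information Processing Systems*, vol. 34, 2021.

[9] J. Mourtada, "Universal coding, intrinsic volumes, and metric complexity," arXiv:2303.07279, 2023.

[10] Y. Li, H. Han, and K.-S. Jun, "Sign betting for misspecified regression: variance adaptivity and optimal approximation," arXiv:2610.20903, 2026.

[11] P. D. Grünwald and N. A. Mehta, "A tight excess risk bound via a unified PAC-Bayesian-Rademacher-Shtarkov-MDL complexity," arXiv:1710.07732, 2017.
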